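# Cooperative Manipulation with Inexact Grasp Offsets: A Three-Bit Threshold for Load Sharing under Arbitrary Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verginis, Mastellaro and Dimarogonas showed that robots rigidly grasping an object can share its load and track a trajectory with prescribed performance, without communicating. Their robots know the grasp offsets exactly. We determine how much communication is needed when the offsets have constant errors of size at most $\delta>0$. Consider $N\ge2$ robots, a required steady-state accuracy $\rho<1$, and initial poses that fill a ball of radius $4\rho$ in $SE(3)$. Suppose that a deterministic protocol attains this accuracy under all bounded disturbances and never leaves one robot to carry arbitrarily large loads alone. We prove that it has at least seven possible message transcripts, however small $\delta$ is. The bound covers arbitrary causal controllers with full model knowledge and interactive messages at scheduled instants. For $\rho>256\delta$, seven transcripts suffice: one three-bit broadcast is followed by a model-free controller. For all $\rho>\delta$, the least number of transcripts is $\Theta((\rho/(\rho-\delta))^6)$. With only $k\le6$ transcripts, shared randomness and fixed $N$, the least probability of losing the guarantee is $\Theta((\delta/\rho)^k)$ in the same range.

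## I. Introduction

A team of robots is useful for manipulation because its members can divide a load that is too large for one of them. In [1], this is achieved with very little information. The prescribed performance controller of that paper, based on [2] and on the load distribution of [3], needs no dynamic model, force sensor, disturbance bound or communication. It does need the exact offsets between the end-effectors and the object [1, Assumption 2], and the relaxation of this assumption is left there as future work.

Uncertain grasp geometry has mostly been treated by adaptation or estimation [4]–[6]. The adaptive controller of [7] dispenses with the offsets, but all agents must have access to a common measurement of the object's state throughout the task. The leader-follower schemes [8], [9] pass information through the object itself, while [10], [11] study sampled communication. To our knowledge, the least amount of communication needed to retain the guarantees of [1] has not been determined.

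Related questions arise in other fields. Measurement bias is known to destabilize decentralized integral control in power networks [12], and a notion of communication complexity for control systems was introduced in [13]. The closest mathematical result is due to Dunkelman et al. [14]. They show that $\log_2(d+1)$ bits are necessary and sufficient for two parties to round nearby points of $\mathbb R^d$ consistently; see also [15], [16].

Our threshold is this count with $d=6$, but the lower bound of [14] does not apply directly to manipulation. The robots are not asked to agree on anything. They can also signal through the object, whose motion they observe without noise, and they can postpone their messages until they have done so. Our main step shows that these possibilities do not lower the threshold.

### A. Contribution and Outline

We consider $N\ge2$ fully actuated agents, offset errors at most $\delta>0$, an accuracy $\rho<1$, and initial poses that fill a ball of radius $4\rho$. Tracking and load sharing are required under every bounded disturbance.

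1. Every deterministic protocol with scheduled, possibly interactive, messages needs at least seven transcripts (Theorem 2).
2. If $\rho>256\delta$, one broadcast from an alphabet of seven symbols suffices. The controller is model-free, has a prescribed transient, and divides the commanded wrench in prescribed proportions (Theorem 3).
3. If $\rho\ge\delta$, $k\le6$ and $N$ is fixed, the best randomized protocol with $k$ transcripts fails with probability $\Theta((\delta/\rho)^k)$ (Theorem 4).
4. The least number of transcripts is $\Theta((\rho/(\rho-\delta))^6)$ for $\rho>\delta$, and no finite number suffices for $\rho\le\delta$ (Theorem 5).

Section II collects preliminaries and Section III defines the problem. Section IV contains the results and proofs. Section V discusses the hypotheses, and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

A pose is $x=(p,R)\in SE(3)$, with product $(p,R)(p',R')=(p+Rp',RR')$ and identity $I$. We fix a unit of length and set

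$$\operatorname{dist}(x,x')^2:=\|p-p'\|^2+\theta^2,$$

where $\theta\in[0,\pi]$ is the rotation angle of $R^\top R'$. This Riemannian distance is left-invariant:

$$\operatorname{dist}(ax,ax')=\operatorname{dist}(x,x').\tag{1}$$

Geodesics of length at most $\pi$ are minimizing. A ball of radius $r\le6$ has volume between two absolute positive multiples of $r^6$.

We write $S(a)b=a\times b$ and

$$J(a):=\begin{bmatrix}I_3&-S(a)\\0&I_3\end{bmatrix},\qquad\text{so that } J(a)J(a')=J(a+a').$$

A *motion* is a curve $x(t)$ whose velocity $v=(\dot p,\omega)$, where $\dot R=S(\omega)R$, is locally Lipschitz and vanishes at $t=0$. It is *regular* if it is defined on $[0,\infty)$ and $v,\dot v$ are bounded. For a constant pose $a=(r,Q)$, the motion $x(t)a$ has velocity $J(Rr)v$. It is therefore regular whenever $x$ is. Bounds on measurable signals are understood almost everywhere.

### B. Unit Quaternions

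Every nonzero vector of $\mathbb R^4$ represents a rotation after normalization, and opposite vectors represent the same rotation. The angle $\theta$ between two rotations is twice the angle between the corresponding lines in $\mathbb R^4$. Their unit quaternions $\zeta,\zeta'$ thus satisfy

$$\min\{\|\zeta-\zeta'\|,\|\zeta+\zeta'\|\}=2\sin(\theta/4)\le\theta/2.\tag{2}$$

### C. The Hex Theorem

Two points of $\{0,\dots,n\}^k$ are *adjacent* if their $\ell_\infty$ distance is one.

**Theorem 1** (Gale [17]). *If $\{0,\dots,n\}^k$ is colored with at most $k$ colors, then some monochromatic path of adjacent points joins two opposite faces.*

## III. Problem Formulation

### A. Coupled Dynamics

Let $N\ge2$ fully actuated agents rigidly grasp an object with pose $x=(p,R)$. The end-effector of agent $i$ has pose $xh_i$, where $h_i\in SE(3)$ is constant. Its position is denoted by $p_i$ and its commanded wrench by $u_i$. The coupled dynamics of [1] take the form

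$$M(x)\dot v+f(x,v)+d(t)=\sum_{i=1}^N J(p_i-p)^\top u_i.\tag{3}$$

Here $f$ collects the Coriolis and gravity terms. A *disturbance* is any bounded measurable function $d:[0,\infty)\to\mathbb R^6$. As in [1], no bound on it is known.

**Assumption 1** (Dynamics). For each choice of offsets, $M$ and $f$ are locally Lipschitz, $M$ is symmetric with $\underline mI_6\le M\le\overline mI_6$ for some positive constants, and $f$ is bounded whenever $v$ is bounded.

**Assumption 2** (Feedback and Object Geometry). The agents share a clock and an inertial frame. Agent $i$ measures its end-effector pose and velocity exactly. It knows a fixed nominal offset $\bar h_i$, and the error $b_i:=h_i\bar h_i^{-1}$ may be any pose with $\operatorname{dist}(b_i,I)\le\delta$, where $\delta>0$.

The measurement of agent $i$ is thus equivalent to its estimate of the object's pose,

$$y_i(t):=x(t)b_i,\qquad \operatorname{dist}(y_i(t),x(t))\le\delta.$$

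**Assumption 3** (Task). All agents know a $C^2$ desired trajectory $x_d=(p_d,R_d)$ with bounded velocity and acceleration, and an accuracy $\rho\in(0,1)$. The object starts at rest at a pose $z\in X$, where $X\subseteq SE(3)$ contains the closed ball of radius $4\rho$ about some pose $z_c$.

These assumptions hold throughout. An *instance* is an admissible pair $(z,b)$, with $b=(b_1,\dots,b_N)$. Our lower bounds hold for every plant satisfying Assumption 1, even if the designer knows it. Our protocols use no knowledge of $M$ or $f$.

### B. Protocols

**Definition 1.** A *protocol* consists of a finite rooted tree and the following data.

*Schedule.* Each node $\nu$ has an interval $[t_\nu^-,t_\nu^+)$, which may be empty. The root starts at time $0$, each child starts when its parent ends, and $t_\nu^+=\infty$ exactly at the leaves.

*Messages.* Each internal node $\nu$ has a designated speaker $i$. At time $t_\nu^+$, the speaker selects a child of $\nu$ as a function of $y_i|_{[0,t_\nu^+]}$ and broadcasts its choice.

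*Controllers.* For each agent and node $\nu$, a map assigns to every measured motion $y$ a time $\tau(y)\in[t_\nu^-,\infty]$ and a locally bounded measurable input on $[t_\nu^-,\tau(y))$. The agent applies this input while the team is at $\nu$. The map is causal: if $y=y'$ on $[0,t]$ and $t<\tau(y)$, then $t<\tau(y')$ and the two inputs agree up to time $t$.

The leaves are the *transcripts* of the protocol.

The time $\tau(y)$ accommodates controllers that cease to be defined, as funnel controllers do at the funnel boundary. Controllers may be nonlinear, time-varying and different for different agents, with unlimited memory. A protocol without communication has one transcript, and one that exchanges at most $B$ bits has at most $2^B$. Remaining silent at a scheduled instant counts as a choice of child.

A *run* of an instance is a motion on $[0,T)$ that starts at $z$, along which all inputs are defined and (3) holds for some disturbance. It is *complete* if $T=\infty$.

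**Definition 2.** A protocol *solves* an instance if it has the following two properties.

**(P1) Tracking.** There is a complete run for every disturbance, and every run can be continued to a complete run. On each complete run, $v$ and all $u_i$ are bounded, and

$$\limsup_{t\to\infty}\operatorname{dist}(x(t),x_d(t))\le\rho.$$

**(P2) Load sharing.** For each agent $i$ and each $A>0$ there is a finite $B$ with the following property. If $v$, $\dot v$ and all $u_j$ with $j\ne i$ are bounded by $A$ throughout a run, then $u_i$ is bounded by $B$ throughout that run.

Property (P2) is a weak requirement. If it fails, one agent can be made to cancel arbitrarily large disturbances while its teammates' efforts stay below a fixed level. It holds whenever the agents split a common wrench through uniformly bounded matrices with uniformly bounded inverses. By (3), it also follows from any guarantee of the form $\|J(p_i-p)^\top u_i\|_\infty\le\kappa\|d\|_\infty+c$ for all $i$, with $\kappa<1$.

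**Problem 1.** Determine the least number $K(\delta,\rho)$ of transcripts of a protocol that solves every instance.

## IV. Main Results

### A. Seven Transcripts Are Necessary

We show that a successful protocol colors the initial poses by its transcripts, in such a way that connected sets of one color have small diameter. The argument compares executions that an agent cannot distinguish, in the spirit of the shifting technique for clock synchronization [18].

**Lemma 1.** *Let $(z,b)$ be an instance, let $x$ be a regular motion with $x(0)=z$, and let $0<T\le\infty$. Suppose that feeding $xb_i$ to each agent $i$ produces inputs that are defined and bounded on $[0,T)$. Then $x|_{[0,T)}$ is a run.*

*Proof.* Define $d$ by (3) on $[0,T)$ and set it to zero afterwards. It is bounded, by Assumption 1 and because each $\|p_i-p\|$ is constant. ∎

A *displacement* is a regular motion $\gamma$ with $\gamma(0)=I$. For $z\in X$, feed the motion $\gamma z:t\mapsto\gamma(t)z$ to every agent, disregarding the dynamics. The speakers then select a branch of the tree. We use two terms:

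- $z$ *reaches* $\nu$ along $\gamma$ if $\nu$ is on this branch and, at each earlier node, all inputs are defined and bounded on that node's whole interval.
- $z$ *passes* $\nu$ along $\gamma$ if, in addition, all inputs at $\nu$ are defined and bounded on $[t_\nu^-,t_\nu^+)$.

Let $\mathcal G$ be a graph on a set $Z\subseteq X$ whose edges join poses at distance at most $\delta$. Its *test instances* are of two kinds:

- For each $z\in Z$, the *exact* instance $(z,b)$ with all $b_j=I$.
- For each ordered edge $(z,z')$ and each agent $i$, the *mixed* instance $(z,b)$ with $b_i=z^{-1}z'$ and $b_j=I$ for $j\ne i$.

The mixed instances are admissible by (1).

**Lemma 2.** *Suppose that a protocol solves the test instances of $\mathcal G$. Let the neighbors $z,z'$ both reach $\nu$ along $\gamma$. If $z$ passes $\nu$ along $\gamma$, then so does $z'$.*

*Proof.* Fix an agent $i$ and consider the motion $\gamma z$ in the mixed instance for $(z,z')$ and $i$. Agent $i$ measures $\gamma z'$, and every other agent measures $\gamma z$.

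At each node before $\nu$, the speaker selects the same child for both measurements. The team therefore arrives at $\nu$, with bounded inputs before $t_\nu^-$. Since $z$ passes $\nu$, the inputs of the agents $j\ne i$ are defined and bounded on $[0,t_\nu^+)$.

Let $\tau$ be the smaller of $t_\nu^+$ and the time $\tau(\gamma z')$ of agent $i$'s controller at $\nu$. For $0<T<\tau$, all inputs are bounded on $[0,T)$, so Lemma 1 gives a run on that interval. In these runs, $v$, $\dot v$ and the inputs $u_j$, $j\ne i$, have a bound independent of $T$. By (P2), so does $u_i$. Hence $u_i$ is bounded on $[0,\tau)$.

Suppose that $\tau<t_\nu^+$. By Lemma 1 and (P1), the mixed instance has a complete run that agrees with $\gamma z$ on $[0,\tau)$. By continuity, the agreement holds on $[0,\tau]$. (If $\tau=0$, take any complete run.) In this run the team is at $\nu$ at time $\tau$, and agent $i$'s controller is defined at that time. Causality then gives $\tau<\tau(\gamma z')$, a contradiction.

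Thus agent $i$'s response to $\gamma z'$ at $\nu$ is defined and bounded on $[t_\nu^-,t_\nu^+)$. This response does not depend on what the other agents measure. Since $i$ was arbitrary, $z'$ passes $\nu$. ∎

Messages may depend on the motion, so a single displacement will not serve for the whole tree. The next lemma chooses new ones after every message.

**Lemma 3.** *Suppose that a protocol solves the test instances of $\mathcal G$. Then $Z$ can be colored by the leaves so that, for every connected set of one color $\nu$, all its members pass $\nu$ along a common displacement.*

*Proof.* Working down the tree, we assign to each node $\nu$ a set $Z_\nu\subseteq Z$. We maintain the invariant that the members of each connected component of $Z_\nu$ reach $\nu$ along a common displacement. At the root, take $Z$ and $\gamma\equiv I$.

Let $C$ be a component of $Z_\nu$, with displacement $\gamma$, and pick $z_0\in C$. By Lemma 1 and (P1), the exact instance at $z_0$ has a complete run $x$ that agrees with $\gamma z_0$ on $[0,t_\nu^-]$. Its velocity, inputs and disturbance are bounded, so (3) shows that $x$ is regular.

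Put $\gamma_C:=xz_0^{-1}$. This displacement agrees with $\gamma$ on $[0,t_\nu^-]$. By causality, every member of $C$ reaches $\nu$ along $\gamma_C$. Moreover, $z_0$ passes $\nu$ along $\gamma_C$. Applying Lemma 2 along paths in $C$ shows that every member of $C$ passes $\nu$ along $\gamma_C$.

If $\nu$ is internal, each member of $C$ therefore reaches exactly one child along $\gamma_C$. Assign it to that child, and do this for every component $C$. A component of a child's set lies within one component of $Z_\nu$, so the invariant is preserved.

The sets assigned to the leaves partition $Z$ and give the required coloring. ∎

**Theorem 2.** *Under Assumptions 1–3, let $1\le k\le6$ and $n:=\lceil8\rho/\delta\rceil$. There is a family of at most $N(3n+3)^k$ instances such that no protocol with at most $k$ transcripts solves them all. In particular, $K(\delta,\rho)\ge7$.*

*Proof.* We first place a cube in $X$ and then apply Lemma 3 to a grid in it.

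*Part A.* Let $r:=\min\{1,4\rho/\sqrt{15}\}$, so that $r>\rho$. For $\xi=(\xi_p,\xi_o)\in[-r,r]^3\times[-r,r]^3$, define

$$\Phi(\xi):=z_c\,(\xi_p,R(\xi_o)),$$

where $R(\xi_o)$ is the rotation represented by $(1,\xi_o)\in\mathbb R^4$. Radial projection onto the unit sphere does not lengthen curves lying outside the open unit ball. Hence $\xi_o\mapsto R(\xi_o)$ is $2$-Lipschitz, and

$$\operatorname{dist}(\Phi(\xi),\Phi(\xi'))\le\sqrt{15}\,\|\xi-\xi'\|_\infty.\tag{4}$$

In particular, the image of $\Phi$ lies in $X$.

Points on opposite faces of the cube have images at distance at least $2r$. This is clear for a position coordinate. For an orientation coordinate, note that $\|(1,\xi_o)\|\le2$. The two normalized quaternions then differ by at least $r$ in that coordinate, and their scalar parts sum to at least $1\ge r$. By (2), the angle between the rotations is at least $2r$.

*Part B.* Take the uniform grid with $n+1$ points per side in $[-r,r]^k\times\{0\}^{6-k}$. Let $\mathcal G$ be its image under $\Phi$, with the adjacency of Theorem 1. By (4), edges have length at most $2\sqrt{15}\,r/n\le\delta$. The number of test instances is at most

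$$(n+1)^k\big(1+N(3^k-1)\big)\le N(3n+3)^k.$$

Suppose that a protocol with at most $k$ transcripts solves them all. Lemma 3 and Theorem 1 give poses $z,z'$ on opposite faces that pass the same leaf along the same displacement $\gamma$. By Lemma 1, $\gamma z$ and $\gamma z'$ are complete runs of exact instances. By (1), for every $t$,

$$2r\le\operatorname{dist}(z,z')\le\operatorname{dist}(\gamma(t)z,x_d(t))+\operatorname{dist}(\gamma(t)z',x_d(t)).$$

Property (P1) now gives $r\le\rho$, a contradiction. ∎

**Remark 1 (Implicit communication and force sensors).** Definition 1 includes all signaling through the object's motion. Force/torque sensors do not avoid the bound either. The disturbance in Lemma 1 can be taken to act on the object alone. An agent's own equation of motion then determines its contact wrench from its own motion and input. Any well-posed causal use of that wrench is therefore already a controller in the sense of Definition 1.

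### B. Prescribed Performance with Seven Symbols

The protocol has two stages. The agents first agree on one approximation $\hat z$ of the initial pose. They then control a virtual frame that starts at $\hat z$ and is rigidly attached to the object. The first stage adapts shifted-grid rounding, as used in [15], to $SE(3)$. The second combines a funnel gain [19] with a standard attitude error [20].

**Step I-a.** For a pose $y$ with position $p$ and unit quaternion $\zeta$, set

$$c(y):=\big(2p,\ \zeta/\|\zeta\|_\infty\big)\in\mathbb R^7.$$

The last four entries are defined up to a common sign, and at least one of them equals $\pm1$. Since $\|\zeta\|_\infty\ge1/2$,

$$\left\|\frac{\zeta}{\|\zeta\|_\infty}-\frac{\zeta'}{\|\zeta'\|_\infty}\right\|_\infty\le\frac{2\|\zeta-\zeta'\|_\infty}{\|\zeta\|_\infty}\le4\|\zeta-\zeta'\|.$$

We have $\operatorname{dist}(y_i(0),y_1(0))\le2\delta$. Hence (2) gives, for a suitable choice of signs,

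$$\|c(y_i(0))-c(y_1(0))\|_\infty\le4\delta.\tag{5}$$

**Step I-b.** Put $h:=\rho/32$ and fix shifts $\sigma_1,\dots,\sigma_7\in(0,1)$, known to all agents. For a symbol $m\in\{1,\dots,7\}$ and a coordinate $j$, let

$$L_{m,j}:=1+(7\mathbb Z+m-\sigma_j)h.$$

The numbers $a$ with $|a|\in L_{m,j}$ cut $\mathbb R$ into open intervals of length at most $14h$. Let $Q_{m,j}$ map each interval to its midpoint and fix the cut points. Then $Q_{m,j}$ is odd and $|Q_{m,j}(a)-a|\le7h$.

**Step I-c.** Say that coordinate $j$ *blocks* $m$ if $|c_j(y_1(0))|$ is within $4\delta$ of $L_{m,j}$. At time $0$, agent 1 broadcasts the least symbol $m$ that no coordinate blocks.

Each agent $i$ applies $Q_{m,j}$ to $c_j(y_i(0))$ for every $j$. It forms a pose $\hat z$ whose position is half the first three entries and whose rotation is represented by the last four.

**Lemma 4.** *Suppose that $h\min\{\sigma_j,1-\sigma_j\}>4\delta$ for all $j$. Then each coordinate blocks at most one symbol, and a coordinate equal to $\pm1$ blocks none. For any unblocked symbol, all agents obtain the same $\hat z$, and*

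$$\operatorname{dist}(\hat z,z)\le31\rho/32.$$

*Proof.* For fixed $j$, the sets $L_{m,j}$ are at mutual distance at least $h>8\delta$, and each is farther than $4\delta$ from $1$. This proves the statements about blocking.

If $m$ is unblocked, (5) places each agent's coordinates in the same intervals as those of agent 1, for a suitable sign of its quaternion. The other sign negates the last four rounded entries, because the maps $Q_{m,j}$ are odd. It therefore gives the same rotation.

Rounding moves agent 1's position by at most $\frac72\sqrt3\,h$. It moves the last four entries, a vector of norm at least one, by at most $14h<1/2$. The rounded vector is thus nonzero, and the rotation changes by at most $2\arcsin(14h)\le\frac{28\pi}{3}h$. Together these bounds give $\operatorname{dist}(\hat z,y_1(0))\le30h$. Finally, $\operatorname{dist}(y_1(0),z)\le\delta<h$. ∎

**Step II-a.** Given a common $\hat z$, each agent computes

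$$\hat x(t)=(\hat p(t),\hat R(t)):=y_i(t)\,y_i(0)^{-1}\hat z=x(t)\,z^{-1}\hat z.\tag{6}$$

The error $b_i$ cancels. All agents therefore have the same signal $\hat x$ and the same velocity $\hat v$ at all times.

**Step II-b.** Fix a convergence rate $l>0$. By a common rule, choose $\vartheta\in\mathbb R^3$ with $\|\vartheta\|\le\pi$ and $\hat R(0)=R_d(0)\exp S(\vartheta)$. Define a reference $x_r=(p_r,R_r)$ by

$$p_r:=p_d+e^{-lt}\big(\hat p(0)-p_d(0)\big),\qquad R_r:=R_d\exp\big(e^{-lt}S(\vartheta)\big).$$

Its velocity $v_r=(\dot p_r,\omega_r)$ and its acceleration are bounded. Moreover, $x_r(0)=\hat z$ and

$$\operatorname{dist}(x_r(t),x_d(t))=e^{-lt}\operatorname{dist}(\hat z,x_d(0)).\tag{7}$$

**Step II-c.** Fix $\varepsilon\in(0,1)$ and positive shares $\alpha_i$ with $\sum_i\alpha_i=1$. Let $\tilde R:=\hat RR_r^\top$, and define $e=(e_p,e_R)$ by

$$e_p:=\hat p-p_r,\qquad S(e_R):=\tfrac12(\tilde R-\tilde R^\top).$$

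With $\beta:=1+\|v_r(0)\|$ and $g_s:=\beta/\sin(\varepsilon/2)$, the control law is

$$s:=\hat v-v_r+g_se,\qquad w:=-\frac{s}{\beta^2-\|s\|^2},\qquad u_i:=\alpha_iJ(\hat p-p_i)^\top w.\tag{8}$$

It is defined until $\|s\|$ first reaches $\beta$. Agent $i$ commands exactly the fraction $\alpha_i$ of the wrench $w$ about the point $\hat p$.

**Lemma 5.** *Suppose that all agents hold the same $\hat z$ and that $\operatorname{dist}(\hat z,z)+\varepsilon\le\rho$. Then (8) satisfies (P1) and (P2). For every disturbance and all $t\ge0$,*

$$\operatorname{dist}(x(t),x_d(t))\le\big(\operatorname{dist}(z,x_d(0))+\rho\big)e^{-lt}+\rho.\tag{9}$$

*Proof.* Initially $e=0$ and $\|s\|=\|v_r(0)\|<\beta$. The closed loop is locally Lipschitz in the state and measurable in time. It thus has a unique maximal solution with $\|s\|<\beta$, on some interval $[0,t_{\max})$.

Write $s=(s_p,s_\omega)$. From $\dot e_p=-g_se_p+s_p$ we obtain $\|e_p\|\le\beta/g_s\le\varepsilon/2$.

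Let $\theta$ be the angle of $\tilde R$, so that $\|e_R\|=\sin\theta$. Differentiating $1-\cos\theta=(3-\operatorname{tr}\tilde R)/2$ gives

$$\frac{d}{dt}(1-\cos\theta)=e_R^\top(\omega-\omega_r)\le\sin\theta\,\big(\|s_\omega\|-g_s\sin\theta\big).$$

The right side is negative at $\theta=\varepsilon/2$. Hence $\theta<\varepsilon/2$, and $\operatorname{dist}(\hat x,x_r)\le\varepsilon$ on $[0,t_{\max})$.

Put $\hat J:=J(\hat p-p)$, so that $\hat v=\hat Jv$. By (6), $\|\hat p-p\|$ is constant, so $\hat J$ and $\hat J^{-1}$ are bounded. The bounds on $s$ and $e$ then give bounds on $\hat v$, $v$, $\dot e$ and $\frac{d}{dt}\hat J$ that are independent of $t_{\max}$.

The right side of (3) equals $\hat J^\top w$. Consequently,

$$\dot s=\hat JM^{-1}\hat J^\top w+\Delta(t),$$

where $\|\Delta\|\le\bar\Delta$ and $\hat JM^{-1}\hat J^\top\ge\mu I_6$, with constants $\bar\Delta$ and $\mu>0$ independent of $t_{\max}$. Almost everywhere, therefore,

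$$\frac12\frac{d}{dt}\|s\|^2\le-\frac{\mu\|s\|^2}{\beta^2-\|s\|^2}+\beta\bar\Delta.$$

The right side is negative when $\|s\|$ is close to $\beta$, so $\|s\|\le\beta'$ for some $\beta'<\beta$. The inputs are thus bounded. On a finite time interval the solution stays in a compact subset of its domain, so $t_{\max}=\infty$. By uniqueness, every run is the restriction of such a solution.

By (1) and (6), $\operatorname{dist}(x,\hat x)=\operatorname{dist}(z,\hat z)$. Combining this with $\operatorname{dist}(\hat x,x_r)\le\varepsilon$ and (7) proves (9), and hence (P1).

Finally, each $\|\hat p-p_i\|$ is constant and each $\alpha_i$ is positive. By (8), there is a constant $C$, independent of the disturbance, with $\|u_i\|\le C\|u_j\|$ for all $i,j$. This proves (P2). ∎

**Theorem 3.** *Under Assumptions 1–3, if $\rho>256\delta$, then*

$$K(\delta,\rho)=7.$$

*This value is attained by one broadcast at time $0$ followed by the model-free law (8), which also guarantees the transient bound (9).*

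*Proof.* Take all $\sigma_j=1/2$ and $\varepsilon=\rho/32$. Since $h>8\delta$, Lemma 4 applies. At most six coordinates block a symbol, and each blocks at most one, so one of the seven symbols is unblocked. By Lemmas 4 and 5, the protocol solves every instance. Theorem 2 gives the matching lower bound. ∎

**Remark 2 (Global validity).** The protocol works for $X=SE(3)$ and has no representation singularities. Its alphabet does not depend on $N$, on the duration of the task, or on the size of the disturbance.

### C. Fewer than Seven Transcripts

We next quantify how often smaller protocols must fail. A *randomized protocol* uses a shared random seed to select a protocol with at most $k$ transcripts. Its failure probability is the supremum, over instances, of the probability that the selected protocol does not solve the instance. We use outer probability if this event is not measurable.

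The instance is thus fixed before the seed is drawn, while success still means that (P1) and (P2) hold against all disturbances. Let $P_k(\delta,\rho)$ be the infimum of the failure probability over randomized protocols.

**Theorem 4.** *Under Assumptions 1–3, for $\rho\ge\delta$ and $1\le k\le6$,*

$$\frac1N\left(\frac{\delta}{30\rho}\right)^k\le P_k(\delta,\rho)\le\left(\frac{3072\,\delta}{\rho}\right)^k.$$

*Proof.* For $\rho\ge\delta$, the family in Theorem 2 has at most $N(30\rho/\delta)^k$ members. Every seed fails on at least one of them. Their failure probabilities therefore sum to at least one, which proves the lower bound.

For the upper bound we may assume $\rho>3072\delta$. Draw the $\sigma_j$ independently and uniformly from $[1/4,3/4]$. Then $h>96\delta$, so Lemma 4 applies to every seed.

Use the protocol of Section IV-B with $\varepsilon=\rho/32$ and only the symbols $1,\dots,k$. If all of these are blocked, agent 1 sends the symbol $1$. By Lemmas 4 and 5, this is the only case in which the protocol can fail.

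Fix an instance. Coordinate $j$ blocks a given symbol only if $\sigma_j$ lies in an interval of length $8\delta/h$, which has probability at most $16\delta/h$. To block all $k$ symbols, $k$ distinct coordinates must block one each. These are chosen from at most six coordinates, and their shifts are independent. The failure probability is therefore at most

$$6^k(16\delta/h)^k=(3072\,\delta/\rho)^k.\qquad∎$$

### D. Accuracy Close to the Offset Error

The remaining case is an accuracy comparable to $\delta$.

**Theorem 5.** *Under Assumptions 1–3, no protocol solves every instance if $\rho\le\delta$. There are absolute constants $c_1,c_2>0$ such that, for $\rho>\delta$,*

$$c_1\left(\frac{\rho}{\rho-\delta}\right)^6\le K(\delta,\rho)\le c_2\left(\frac{\rho}{\rho-\delta}\right)^6.$$

*Proof. Part A.* A protocol that tolerates the error $\delta$ also tolerates every smaller error. For the negative statements we may therefore assume $\delta\le\rho$.

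Let a protocol with $K$ transcripts solve every instance. Apply Lemma 3 to the complete graph on the ball $Z$ of radius $\delta/2$ about $z_c$. Two distinct poses $z,z'$ of the same color pass a leaf along a common displacement $\gamma$.

Extend the minimizing geodesic from $z$ to $z'$ by $\delta$ at both ends, obtaining poses $z_-$ and $z_+$. They lie in $X$. The extended geodesic has length at most $3\delta<\pi$, so

$$\operatorname{dist}(z_-,z_+)=\operatorname{dist}(z,z')+2\delta.$$

Consider the instance that starts at $z_-$ and has $b_i=z_-^{-1}z$ for all $i$. Along the motion $\gamma z_-$, every agent measures $\gamma z$. By Lemma 1, this motion is a complete run. The same argument applies to $\gamma z_+$.

As in Theorem 2, (P1) and (1) give $\operatorname{dist}(z_-,z_+)\le2\rho$. Every color class therefore has diameter at most $2(\rho-\delta)$.

If $\rho=\delta$, finitely many such classes cannot cover $Z$. If $\rho>\delta$, comparing volumes gives $K\ge c\,(\delta/(\rho-\delta))^6$ for an absolute $c>0$. The stated bound follows, since $K\ge1$ and $\rho/(\rho-\delta)=1+\delta/(\rho-\delta)$.

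*Part B.* Put $\varepsilon:=(\rho-\delta)/2$ and let $\Lambda$ be a maximal $\varepsilon$-separated subset of $SE(3)$. It is countable, and every pose is within $\varepsilon$ of it.

Join two points of $\Lambda$ if their distance is at most $2\varepsilon+4\delta$. Comparing volumes bounds the degree of this graph by an absolute multiple of $(\rho/\varepsilon)^6$. Greedy coloring thus gives a proper coloring with at most $c_2(\rho/(\rho-\delta))^6$ colors.

Agent 1 selects $\hat z\in\Lambda$ within $\varepsilon$ of $y_1(0)$ and broadcasts its color. For each $i$, $\hat z$ is the only point of that color within $\varepsilon+2\delta$ of $y_i(0)$, so every agent recovers it. Since $\operatorname{dist}(\hat z,z)+\varepsilon\le\delta+2\varepsilon=\rho$, Lemma 5 completes the proof. ∎

## V. Discussion

The need for communication disappears if any one of three features of the problem is removed. In each case, the tracking argument of Lemma 5 applies with a single transcript.

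- If the offsets are exact, as in [1], every agent takes $\hat z=y_i(0)=z$.
- If the initial pose is known in advance to within less than $\rho$, the agents take that prior estimate as $\hat z$.
- If load sharing is not required and $\rho>\delta$, agent 1 takes $\hat z=y_1(0)$ and $\alpha_1=1$, and the others apply no input.

The lower bounds rely on disturbances that are bounded but may be arbitrarily large and as irregular as the inputs. They concern guarantees that, like the prescribed performance guarantee of [1], hold without a known disturbance bound. They do not exclude communication-free designs for a fixed range of loads. They also count the information in message timing, so a pulse sent at a freely chosen instant is not a one-bit message.

The constructions rely on the cancellation in (6), which needs constant offset errors and exact end-effector measurements. They divide the commanded wrench exactly, but we do not claim that internal forces vanish, since these also depend on the agents' dynamics [21]. The numerical constants have not been optimized, and we report no experiments.

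## VI. Conclusion and Future Work

Under Assumptions 1–3, the communication-free guarantees of [1] cannot be extended to any positive offset error. Tracking with load sharing under all bounded disturbances requires $\dim SE(3)+1=7$ transcripts, and a single three-bit broadcast suffices once $\rho>256\delta$. It remains open to find the smallest ratio $\rho/\delta$ at which seven transcripts suffice, and the communication rate needed when the offsets drift.
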